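# Minimax Sample Size for the Error Rate of a Prior Graph in Sparse, Well-Conditioned Gaussian Graphical Models, with Application to Pathway Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The structural Bayesian information criterion weights a prior graph according to its error rate, which the user must supply. We study how far data can replace this input. Consider $p$-dimensional Gaussian graphical models with bounded spectrum, degree at most $d\ge4$, and edge weights at least $\theta$, where $\theta$ is below a small constant. Put $d_*=\min(d,1/\theta)$. For every prior graph of density at most $1/4$ and every tolerance $1\le s\le cp/d_*$, the minimax sample size for estimating the number of errors in the prior to within $s$ has order

$$\theta^{-2}\log(p/s)+d_*\theta^{-1}\log p .$$

If the true and prior graphs have bounded degree, a sample size independent of $p$ determines this number up to a factor $O(\theta^{-2})$ and an additive error that is a small multiple of $p$. No smaller exponent works for all degree bounds, even with $\log p$ observations. Finally, for bounded degree and a prior made of order $p$ disjoint pathways of fixed size, order $\theta^{-1}\log p+\theta^{-2}p^{-1/2}$ observations are necessary and sufficient to tell a nearly perfect prior from one with no correct edge.

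## 1. Introduction

Molecular studies often measure many variables on few subjects, and analysts compensate by importing structure from pathway databases. These databases are incomplete and partly wrong. The weight given to them should reflect their accuracy, which is rarely known.

For Gaussian graphical models, Ma et al [10] treat part of the graph as known, while Zhou et al [18] allow the prior graph to contain errors. The structural Bayesian information criterion (SBIC) of [18] charges for each departure from the prior, at a price computed from the prior's error rate. Zhou et al observe that a poor prior can be accommodated if this rate is well estimated, and in their application they set it from domain knowledge. They then test whether the pathways are relevant to conditional dependence. We ask how many observations any method needs to estimate the error rate, and to establish relevance.

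Related problems have been studied. Wang et al [17] showed that recovering a graph with edge strength $\theta$ requires order $\theta^{-2}\log p$ observations. Gangrade et al [4] obtained the same order for detecting a single changed edge, and [5] treats larger changes in Ising models. Neykov et al [11] gave lower bounds for testing properties such as connectivity. Verzelen and Villers [15] constructed tests of a given graph. Ren et al [12] found the minimax rate $\max(n^{-1/2},d\log p/n)$ for one entry of a sparse precision matrix. Carpentier and Verzelen [2] studied optimal estimation of the number of nonzero means of independent Gaussian variables. More recently, Das and Dickhaus [3] estimated the proportion of edges from edgewise tests, and Shan and Zhou [13] calibrated trust in a causal prior by empirical Bayes. We know of no earlier minimax rate for the number of edges of a Gaussian graphical model, or for its distance to a given graph.

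We prove three results for models with bounded spectrum, degree at most $d$, and edge weights at least $\theta$, with $\theta$ small.

Theorem 1 gives the minimax sample size for the number of errors, simultaneously in $p$, $d\ge4$, $\theta$ and the tolerance $s$. It covers every prior of density at most $1/4$ and tolerances up to order $p/\min(d,1/\theta)$. In this range, if $d\theta\ge1$, counting the errors is as hard as recovering the whole graph.

Theorem 2 concerns true and prior graphs of bounded degree. With a dimension-free sample size, the error count can be bracketed within a factor $O(\theta^{-2})$, apart from a small multiple of $p$. The exponent is optimal over all degree bounds.

Theorem 3 gives the minimax sample size for testing the relevance of a prior made of disjoint pathways of fixed size, again at bounded degree.

The estimators combine constrained estimation of the precision matrix (Cai et al [1]), debiasing (Janková and van de Geer [8]), residual correlations [15], and counts of large sample correlations (Hero and Rajaratnam [6]). The lower bounds start from the hidden common neighbors of Ren et al [12]. Their construction cannot simply be repeated across the graph, because many hidden edges can be detected without being located. We therefore hide edges under both hypotheses and match their pairwise statistics, in the spirit of moment matching (Lepski et al [9]). The remainder is controlled by the Hoeffding decomposition [7] and Lindeberg's replacement method.

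Section 2 reviews SBIC and defines the problem. Section 3 describes the estimators, and Section 4 states their optimality. Section 5 treats pathway priors, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2. Gaussian Graphical Model and Prior Error Rate

### 2.1. A brief review of SBIC

We observe $n$ independent copies of $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with sample second-moment matrix $S$. Let $\Omega=(\omega_{ij})=\Sigma^{-1}$, and let $E_0$ be the set of pairs $ij$, $i\ne j$, with $\omega_{ij}\ne0$. Write $\tilde p=p(p-1)/2$. Given a prior edge set $\tilde E$, Zhou et al [18] minimize

$$\mathrm{SBIC}_T(E)=-2l_n(E)+|E|\log n+|E\triangle\tilde E|\,\frac{\log p}{T},\qquad \frac{\log p}{T}=2\log\Big(\frac1r-1\Big). \tag{1}$$

Here $l_n(E)$ is the maximized log-likelihood, $T$ is the temperature, and $r$ is the expected fraction of pairs on which the prior is wrong.

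### 2.2. The error rate as a parameter

The realized error rate is $D/\tilde p$, where

$$D=|E_0\triangle\tilde E|=m_1+m_2,\qquad m_1=|E_0\setminus\tilde E|,\quad m_2=|\tilde E\setminus E_0| .$$

For the empty prior, $D$ is the number of edges.

Fix $K\ge2$. Let $\mathcal M=\mathcal M(p,d,\theta)$ consist of the precision matrices satisfying the following assumptions.

**Assumption 1.** The eigenvalues of $\Omega$ lie in $[1/K,K]$.

**Assumption 2.** The graph $E_0$ has maximum degree at most $d$.

**Assumption 3.** $|\omega_{ij}|\ge\theta$ for every $ij\in E_0$.

Let $n^*(s)$ be the least $n$ for which some estimator satisfies

$$\inf_{\Omega\in\mathcal M}P_\Omega(|\hat D-D|\le s)\ge0.9. \tag{2}$$

The estimator may use $K,d,\theta,s$ and $\tilde E$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change from line to line.

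## 3. Estimation of the Error Rate

### 3.1. Counting correlations without locating them

Fix a smooth even function $\psi$ that is nondecreasing on $[0,\infty)$, equals $0$ on $[0,2]$, and equals $1$ on $[3,\infty)$. Put $\phi=\psi^4$.

Let $Y\in\mathbb R^M$ be centered Gaussian, with positive variances and a possibly singular correlation matrix $R=(\rho_{ij})$. Let $y_i\in\mathbb R^n$ hold the observations of $Y_i$, and put $\hat\rho_{ij}=y_i^Ty_j/(|y_i||y_j|)$. For a threshold $t$, let $F(\rho)$ be the mean of $\phi(\hat\rho/t)$ when the true correlation is $\rho$, and put $f=F-F(0)$. For a set $\mathcal P$ of pairs, define

$$N(\mathcal P)=\sum_{ij\in\mathcal P}\{\phi(\hat\rho_{ij}/t)-F(0)\},\qquad\text{so that}\quad \mathbb EN(\mathcal P)=\sum_{ij\in\mathcal P}f(\rho_{ij}). \tag{3}$$

**Lemma 1.** Suppose $\|R\|\le\Lambda$, $0<t\le1/8$ and $nt^2\ge1$. There are absolute constants such that, with $\delta=Ce^{-cnt^2}$,

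$$0\le f\le1,\qquad f(\rho)\le\delta\rho^2/t^2\ \text{ if }|\rho|\le t,\qquad f(\rho)\ge1-\delta\ \text{ if }|\rho|\ge4t,$$

and

$$\operatorname{Var}N(\mathcal P)\le C\Lambda^2\Big\{M^2\delta+\sum_{ij\in\mathcal P:\ t<|\rho_{ij}|<4t}f(\rho_{ij})\Big\}.$$

The lemma requires no relation between $n$ and $M$. It applies even when almost all large sample correlations are spurious.

### 3.2. A two-step estimator

Each step below uses a fresh batch of $n$ observations.

*Step 1 (Pilot estimate).* Let $\hat\Theta$ minimize $\max_{i,j}|(S\Theta-I)_{ij}|$ over $\Theta\in\mathcal M$, and let $\hat E$ be its graph.

*Step 2 (Counting).* With $S$ now computed from the second batch, set

$$\hat\omega_{ij}=(2\hat\Theta-\hat\Theta S\hat\Theta)_{ij}. \tag{4}$$

Form (3) from $Y=\hat\Theta X$ with $t=\theta/(8K^3)$. Estimate $|E_0\cap\mathcal P|$ by

$$\hat e(\mathcal P)=\#\{ij\in\mathcal P\cap\hat E:|\hat\omega_{ij}|>\theta/2\}+N(\mathcal P\setminus\hat E),$$

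and return $\hat D_1=|\tilde E|-\hat e(\tilde E)+\hat e(\tilde E^c)$.

We use $\hat D_1$ when $d\theta\le1$. Otherwise we recover $E_0$ by best subset regression and count the errors directly.

### 3.3. A dimension-free bracket

Suppose the prior also has degree at most $d$. The search over graphs can then be avoided, at some cost in accuracy.

*Step 1 (Local fit).* Regress $X_i$ on its prior neighbors by least squares. Project the coefficient vector onto the ball of radius $K^2$, and call the result $\hat\beta_i\in\mathbb R^p$. Let $\hat m_2$ count the prior edges $ij$, $i<j$, with $|\hat\beta_{ij}|<\theta/(2K)$.

*Step 2 (Residual count).* On a fresh batch put $Y_i=X_i-\hat\beta_i^TX$. Let $N$ be (3) over all pairs $(Y_i,X_j)$ with $i\ne j$, using $t=\theta/(12dK^5)$. Return $\hat D_2=\hat m_2+8dN$.

## 4. Optimality of the Estimators

**Theorem 1.** There are constants $c_0,c,C>0$, depending only on $K$, with the following property. Let $d\ge4$, $0<\theta\le c_0$, $d_*=\min(d,1/\theta)$ and $1\le s\le c_0p/d_*$. For every prior with $|\tilde E|\le\tilde p/4$,

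$$c\,\Psi\le n^*(s)\le C\,\Psi,\qquad \Psi=\frac{\log(p/s)}{\theta^2}+\frac{d_*\log p}{\theta}. \tag{5}$$

The upper bound holds without the restriction on $|\tilde E|$.

**Remarks.** (i) The first term has the form familiar from independent Gaussian means [2]. The second is the cost of separating direct edges from the effects of unlocated common neighbors.

(ii) For fixed $d$ and $\theta$, order $\log p$ observations are needed even when the tolerance is a small multiple of $p$.

(iii) If $d\theta\ge1$, then $\Psi\asymp\theta^{-2}\log p$, the cost of exact recovery. If $d$ is fixed, $\theta\le1/\log p$ and $s\asymp p$, then $\Psi\asymp\theta^{-2}$, which is smaller by a factor $\log p$.

The next theorem describes what remains possible without the second term.

**Theorem 2.** (a) Let $\tilde E$ have degree at most $d$, and let $0<\theta\le1$ and $0<\alpha\le1/2$. There is $C=C(K,d)$ such that, if $n\ge C\theta^{-2}\log(1/\alpha)$ and $p\ge C/\alpha$, then for every $\Omega\in\mathcal M$,

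$$P_\Omega\big(D-\alpha p\le\hat D_2\le C\theta^{-2}D+\alpha p\big)\ge0.9 .$$

(b) For every $\epsilon\in(0,1)$ there are $d$ and $\theta_1>0$ with the following property. Fix $0<\theta\le\theta_1$ and let $\tilde E=\emptyset$. For all sufficiently large $p$ and all $n\le\log p$, no estimator satisfies

$$\inf_{\Omega\in\mathcal M}P_\Omega\big(D-p/40\le\hat D\le\theta^{-2+\epsilon}D+p/40\big)\ge0.9 .$$

This translates into a statement about the temperature. Take $r=D/\tilde p$ in (1) and suppose $D\ge2\alpha p$. Part (a) locates the penalty $\log p/T$ in an interval of length $4\log(1/\theta)+O(1)$. The proof of (b) exhibits two indistinguishable families, both with $D$ proportional to $p$, whose penalties differ by at least $(4-2\epsilon)\log(1/\theta)$.

## 5. Relevance of a Pathway Prior

Zhou et al [18] join two metabolites when they share most of their pathways. For disjoint pathways this rule produces disjoint cliques. Fix a pathway size $w\ge2$, and let $\tilde E$ consist of $\lfloor p/(w+4)\rfloor$ disjoint cliques of size $w$, with all other vertices isolated. Consider

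$$H_0:\ E_0\cap\tilde E=\emptyset,\qquad\qquad H_1:\ \tilde E\subseteq E_0\ \text{ and }\ |E_0\setminus\tilde E|\le\frac{5}{w-1}|\tilde E| .$$

Under $H_0$ every prior edge is false. Under $H_1$ every prior edge is true, and for large $w$ the prior contains nearly all true edges.

**Theorem 3.** Fix $w\ge2$ and $d\ge w+1$. Let $0<\theta\le1/(32w)$ and $p\ge p_0(w)$. The least $n$ for which some test has both error probabilities at most $0.1$, uniformly over $\mathcal M$, has order

$$\frac{\log p}{\theta}+\frac1{\theta^2\sqrt p},$$

with constants depending only on $K,d,w$. If $n\le\log p/(40w\theta)$, the two worst-case error probabilities of every test sum to at least $1-Cp^{-1/60}$. The lower bounds remain true if $E_0$ is known to be decomposable.

In the construction, the members of a pathway have the same joint distribution under both hypotheses. Under $H_0$, one outside variable explains all their correlation. Under $H_1$, the pathway is linked to zero or two outside variables, and its edges are real. Even exact knowledge of the covariance within each pathway cannot separate the two cases.

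This does not contradict the data analysis in [18], where $n=882$ and $p=36$. It limits the extension of any such test to high dimension.

## 6. Conclusion

Under Assumptions 1–3 and in the parameter range of Theorem 1, we have found the sample size needed to measure the accuracy of a prior graph. At bounded degree, a rough calibration of SBIC is possible with a dimension-free sample once the prior has order $p$ errors. An accurate count requires $n$ to grow with $\log p$, as does a test of relevance for the pathway prior of Section 5.

Our estimators use $K,d,\theta$, and those behind Theorem 1 involve exhaustive searches. Adaptive and computationally efficient versions remain open, as do tolerances of larger order than $p/d_*$.

## Supplementary Materials

### Appendix A. Upper bounds

We use three standard facts; see [14] for the first two.

- **Bernstein's inequality.** An average of $n$ independent copies of a product of two centered Gaussians with bounded variances deviates from its mean by at least $x\in(0,1]$ with probability at most $2e^{-cnx^2}$.
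- **Smallest singular value.** For an $n\times l$ standard Gaussian matrix, the smallest singular value is at least $\sqrt n-\sqrt l-x$ with probability at least $1-2e^{-x^2/2}$.
- **Gaussian Poincaré inequality.** If a Gaussian vector has covariance of norm at most $\Lambda$, then $\operatorname{Var}G\le\Lambda\,\mathbb E|\nabla G|^2$.

#### A.1. Proof of Lemma 1

Rescale to unit variances. Bernstein's inequality for the three sample moments gives

$$P(|\hat\rho_{ij}-\rho_{ij}|\ge t)\le Ce^{-cnt^2}. \tag{6}$$

Hence $F(\rho)\le Ce^{-cnt^2}$ for $|\rho|\le t$, and $f(\rho)\ge1-Ce^{-cnt^2}$ for $|\rho|\ge4t$.

Let $|\rho|<1$. Given $y_i$, the ratio $\hat\rho^2/(1-\hat\rho^2)$ has the law of $(Z+\mu)^2/\chi^2_{n-1}$. Here $Z$ is standard normal and independent of the denominator, and $\mu=\rho|y_i|/\sqrt{1-\rho^2}$. Since $|Z+\mu|$ stochastically dominates $|Z|$, we have $f\ge0$. The case $|\rho|=1$ is immediate.

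Let $\ell(\rho)$ be the log-likelihood of the $n$ pairs. For $|\rho|\le1/2$, the variable $\ell'^2+\ell''$ has $L^2$ norm at most $Cn$, because $\ell'$ is a sum of $n$ independent centered terms with bounded moments. Thus

$$|F''(\rho)|=\big|\mathbb E_\rho[\phi(\hat\rho/t)(\ell'^2+\ell'')]\big|\le Cn\sqrt{F(\rho)} .$$

The function $F$ is even, so Taylor's theorem gives $f(\rho)\le C(\rho/t)^2\,nt^2e^{-cnt^2}$ for $|\rho|\le t$. The factor $nt^2$ is absorbed by decreasing $c$.

For the variance, write $\phi_{ij}=\phi(\hat\rho_{ij}/t)$, and let $\nabla_i$ denote the gradient in $y_i$. The functions below are smooth off the sets $\{y_i=0\}$, which have codimension $n\ge64$, and their gradients are square integrable. The Poincaré inequality therefore applies, and

$$\operatorname{Var}N\le\Lambda\sum_i\mathbb E\Big|\sum_{j:\,ij\in\mathcal P}\nabla_i\phi_{ij}\Big|^2 .$$

With $u=y_i/|y_i|$ and $v=y_j/|y_j|$,

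$$\nabla_i\phi_{ij}=\frac{\phi'(\hat\rho_{ij}/t)}{t|y_i|}(I-uu^T)v .$$

Given $y_i$, the reflection $y_j\mapsto(2uu^T-I)y_j$ preserves both $\hat\rho_{ij}$ and the law of $y_j$, and it negates this vector. So $\mathbb E[\nabla_i\phi_{ij}\mid y_i]=0$, whatever the value of $\rho_{ij}$.

Conditioning does not increase a Gaussian covariance. We may thus apply the Poincaré inequality again, coordinatewise and conditionally on $y_i$, to obtain

$$\operatorname{Var}N\le2\Lambda^2\sum_{ij\in\mathcal P}\mathbb E\|\nabla_j\nabla_i\phi_{ij}\|_F^2 . \tag{7}$$

Differentiation gives

$$\|\nabla_j\nabla_i\phi_{ij}\|_F\le\frac{t^{-2}|\phi''|+\sqrt n\,t^{-1}|\phi'|}{|y_i||y_j|}\le\frac{Cn\sqrt{\phi_{ij}}}{|y_i||y_j|}\,1\{|\hat\rho_{ij}|\le3t\},$$

where we used $nt^2\ge1$ and $|\phi'|+|\phi''|\le C\psi^2$.

The event $\min(|y_i|^2,|y_j|^2)<n/2$ has probability at most $Ce^{-cn}$, and $n^4\mathbb E|y_i|^{-8}\le C$. Splitting on this event and using Cauchy–Schwarz, each expectation in (7) is at most

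$$C\,\mathbb E[\phi_{ij}1\{|\hat\rho_{ij}|\le3t\}]+Ce^{-cn}.$$

This is always at most $C\{f(\rho_{ij})+\delta\}$. By (6), it is at most $C\delta$ unless $t<|\rho_{ij}|<4t$. ∎

#### A.2. The pilot estimate

**Lemma 2.** Let $\Omega\in\mathcal M$, $\Delta=\hat\Theta-\Omega$ and $Q=\Delta\Sigma\Delta$. Then

$$\hat\Theta\Sigma\hat\Theta=2\hat\Theta-\Omega+Q, \tag{8}$$

and this matrix has eigenvalues in $[K^{-3},K^3]$. If $n\ge Cd\log p$, then with probability at least $0.99$,

$$\max_{i,j}|Q_{ij}|\le\eta,\qquad\|Q\|_F^2\le3pd\eta^2,\qquad\text{where }\eta=Cd\log p/n .$$

The constants depend only on $K$.

*Proof.* Identity (8) follows by expansion, and the eigenvalue bounds follow from $\hat\Theta\in\mathcal M$.

The entry $(S\Omega)_{ij}$ is an average of copies of $X_i(\Omega X)_j$, and both factors have variance at most $K$. By the first two standard facts and union bounds, with probability at least $0.99$ we have $\max|(S\Omega-I)_{ij}|\le\lambda:=C\sqrt{\log p/n}$ and

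$$u^TSu\ge|u|^2/(2K)\quad\text{for all $u$ with at most $2d+1$ nonzero entries.} \tag{9}$$

By the definition of $\hat\Theta$, all entries of $S\Delta$ are then at most $2\lambda$ in modulus. Each column $\Delta_i$ has at most $2d+1$ nonzero entries, so

$$|\Delta_i|^2/(2K)\le\Delta_i^TS\Delta_i\le2\lambda\sqrt{2d+1}\,|\Delta_i| .$$

Hence $K|\Delta_i|^2\le\eta$, which bounds the entries of $Q$. The norm of the symmetric matrix $\Delta$ is at most its largest absolute column sum, so $\|\Delta\|^2\le3d\eta/K$. Finally, $\|Q\|_F^2\le K^2\|\Delta\|^2\|\Delta\|_F^2\le3pd\eta^2$. ∎

#### A.3. Upper bound in Theorem 1

Take $n\ge C\Psi$ with $C$ large.

*Case $d\theta\le1$.* Condition on the first batch, on the event of Lemma 2. We have $\eta\le\theta/(8K^6)$, and the correlation matrix of $Y=\hat\Theta X$ has norm at most $K^6$.

For $ij\notin\hat E$, (8) gives $\operatorname{Cov}(Y_i,Y_j)=-\omega_{ij}+Q_{ij}$. Among these pairs, true edges have $|\rho_{ij}|\ge4t$. Non-edges have $|\rho_{ij}|\le K^3|Q_{ij}|\le t$, and their values of $\rho_{ij}^2/t^2$ sum to at most $Cpd$. By Lemma 1, $N(\mathcal P\setminus\hat E)$ estimates $|E_0\cap(\mathcal P\setminus\hat E)|$ with bias at most $Cpd\delta$ and variance at most $Cp^2\delta$.

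The set $\hat E$ has at most $pd/2$ pairs. For each, $\hat\omega_{ij}$ has mean $\omega_{ij}-Q_{ij}$, so Bernstein's inequality bounds the probability of misclassification by $2e^{-cn\theta^2}$. Altogether,

$$\mathbb E|\hat D_1-D|\le Cpd\,e^{-cn\theta^2}\le s/20,$$

because $pd/s\le(p/s)^2$. Markov's inequality gives (2).

*Case $d\theta>1$.* Now $n\ge C\theta^{-2}\log p$. We recover $E_0$ by a standard subset selection argument (compare [16]). Rows of $\Omega$ have length at most $K$, so we may assume $d\le K^2/\theta^2$. Then (9) holds with probability at least $0.99$.

Fix a vertex $i$ with neighborhood $B$. Its data column is $\mathbf X\beta+\varepsilon$, where $\mathbf X$ holds the other columns, $\beta$ has support $B$, and $|\beta_j|\ge\theta/K$ on $B$. The noise is Gaussian, independent of $\mathbf X$, and has variance at most $K$.

Minimize $\mathrm{RSS}(A)+\tau|A|$ over $|A|\le d$, with $\tau=n\theta^2/(8K^3)$. Put $a=|B\setminus A|$ and $b=|A\setminus B|$, and let $P_A$ project onto the columns in $A$. By (9), $|(I-P_A)\mathbf X\beta|^2\ge4\tau a$. Using $|x+y|^2\ge|x|^2/2-|y|^2$,

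$$\mathrm{RSS}(A)-\mathrm{RSS}(B)\ge2\tau a-|(P_{A\cup B}-P_A)\varepsilon|^2-|(P_{A\cup B}-P_B)\varepsilon|^2 .$$

The two projections have ranks at most $a$ and $b$, and at most $p^l$ sets $A$ have $a+b=l$. By chi-square tail bounds, with probability at least $0.99$ both noise terms are at most $C(a+b)\log p$ for all $i$ and $A$. The criterion at any $A\ne B$ then exceeds its value at $B$ by at least $(a+b)(\tau-C\log p)>0$. ∎

#### A.4. Proof of Theorem 2(a)

Constants here depend on $K$ and $d$. We may assume $nt^2\ge1$ and $\delta\le1/2$, so that $f(\rho)\le\rho^2/t^2$ for all $\rho$.

Write $b_i=e_i-\hat\beta_i$, where $e_i$ is a coordinate vector. The matrix with rows $b_i^T$ has bounded entries and at most $d+1$ nonzero entries in each row and column. Given the first batch, $1/K\le\operatorname{Var}Y_i\le2K^5$. So the correlation matrix of $(Y,X)$ has bounded norm. Put $\rho_{ij}=\operatorname{corr}(Y_i,X_j)$.

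Let $U$ be the set of endpoints of edges in $E_0\setminus\tilde E$. Then $|U|/2\le m_1\le d|U|/2$.

*Vertices in $U$.* Let $ij\in E_0\setminus\tilde E$. Put $z=\Sigma b_i$ and $z_*=\max_{l\ne i}|z_l|$. Coordinates $i$ and $j$ of $\Omega z=b_i$ equal $1$ and $0$, so

$$1\le K|z_i|+dKz_*,\qquad\theta|z_i|\le dKz_* .$$

Hence $z_*\ge\theta/(2dK^2)$, and $|\rho_{il}|\ge4t$ for some $l\ne i$. Since also $\sum_l\rho_{il}^2\le C$,

$$\tfrac12\le\sum_{l\ne i}f(\rho_{il})\le C\theta^{-2}.$$

*Vertices outside $U$.* The regression is correctly specified, with coefficients $\beta_{ij}=-\omega_{ij}/\omega_{ii}$ for $j\ne i$, and $|\beta_i|\le K^2$. Given the regressors, the least squares error is centered Gaussian. Its covariance is at most $CI/n$, except on an event of probability $Ce^{-cn}$. Projection does not increase the error and bounds it by $2K^2$. Thus

$$P(|\hat\beta_i-\beta_i|>x)\le Ce^{-cnx^2}\qquad\text{for all }x>0 .$$

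Put $\zeta_i=K^4|\hat\beta_i-\beta_i|^2/t^2$ and $\zeta=\sum_{i\notin U}\zeta_i1\{\zeta_i>1\}$. Integrating the tail gives $\mathbb E\zeta\le Cpe^{-cn\theta^2}$.

Since $\Sigma(e_i-\beta_i)=e_i/\omega_{ii}$, we have $\sum_{l\ne i}\rho_{il}^2/t^2\le\zeta_i$. If $\zeta_i\le1$, vertex $i$ contributes at most $\delta$ to the mean of $N$, and its coefficients are all classified correctly in Step 1. Otherwise it contributes at most $\zeta_i$.

*Conclusion.* The conditional mean $\mu$ of $N$ and the count $\hat m_2$ satisfy

$$|U|/2\le\mu\le C\theta^{-2}|U|+\zeta+p\delta,\qquad|\hat m_2-m_2|\le d(|U|+\zeta).$$

By Lemma 1 and Chebyshev's inequality, with probability at least $0.95$,

$$|N-\mu|\le C\sqrt{\mu+p^2\delta}\le\mu/2+C(1+p\sqrt\delta).$$

By Markov's inequality, $\zeta\le Cpe^{-cn\theta^2}$ with probability at least $0.95$. On both events, with $\gamma=C(1+pe^{-cn\theta^2})$,

$$D-\gamma\le m_2+d|U|-\gamma\le\hat D_2\le C\theta^{-2}D+\gamma .$$

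The conditions on $n$ and $p$ give $\gamma\le\alpha p$. ∎

### Appendix B. Lower bounds

#### B.1. A replacement lemma

A *unit* is a group of variables together with its $n$ observations. Each unit has a type, and each type has a reference law.

A *motif* is a joint law on $k$ typed slots whose one-slot marginals are the reference laws. Let $L$ be its density with respect to their product, and let $L^A$ be its marginal density on a set $A$ of slots.

To *plant* a motif in a pool of units, choose a uniformly random type-preserving injection of the slots into the pool. The selected units receive the law of the motif. The others are independent and follow their reference laws.

Two motifs on the same slots are *matched* if, for each ordered pair of types, they have the same sum of $L^{\{i,j\}}(x,y)$ over ordered pairs of distinct slots of those types.

**Lemma 3.** Suppose two motifs on the same slots both satisfy $\|L^A\|_{L^2}\le\xi^{|A|}$ for all $A$. Let $\nu_i$ be the number of pool units having the type of slot $i$, and put $x_i=\xi\sqrt{k/\nu_i}$. The total variation distance between the two plantings satisfies

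$$\mathrm{TV}\le\sum_{|A|\ge j}\ \prod_{i\in A}x_i$$

with $j=2$. If the motifs are matched, it holds with $j=3$.

*Proof.* Write the Hoeffding decomposition $L=\sum_AL_A$, where $L_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}L^B$. Each $L_A$ has mean zero in each of its arguments. It is an orthogonal projection of $L^A$, so its norm is at most $\xi^{|A|}$.

The planted density is $\sum_AU_A$, where $U_A$ averages $L_A$ over injections of $A$. Group the injections by their image. Terms with different images are orthogonal. Since $\binom\nu l\ge(\nu/k)^l$ for $l\le\min(k,\nu)$, there are at least $\prod_{i\in A}(\nu_i/k)$ images. Hence $\|U_A\|_{L^2}\le\prod_{i\in A}x_i$.

The terms with $|A|\le1$ sum to $1$. For $|A|=2$ we have $L_A=L^A-1$, so these terms have the same sum for matched motifs. Total variation is at most half the $L^2$ distance between densities, and the triangle inequality finishes the proof. ∎

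Now plant several motifs independently on disjoint, uniformly chosen units. Given the positions of all but one, the remaining motif is planted in the unoccupied pool. Lemma 3 therefore bounds the cost of replacing one motif, and successive costs add.

For centered Gaussian densities $\varphi$ and symmetric matrices $B,B'$ of norm at most $1/2$, direct integration gives

$$\int\varphi_{I+B}\,\varphi_{I+B'}/\varphi_I=\det(I-BB')^{-1/2}. \tag{10}$$

Consider a motif formed by $n$ independent Gaussian vectors whose covariance, after whitening each unit, is $R$. Suppose $\|R-I\|\le1/2$. By (10), $\|L^A\|_{L^2}^2\le\exp(n\|R_A-I\|_F^2)$. So we may take

$$\xi=e^{nv}\quad\text{whenever}\quad\|R_A-I\|_F^2\le2v|A|\ \text{ for all }A. \tag{11}$$

In the rest of Appendix B, every unit is one standard normal variable. Two Gaussian motifs are then matched if they have the same multiset of correlations. For $m$ copies of each of two matched motifs, with $mk\le p/2$,

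$$\mathrm{TV}\le3k^{7/2}\xi^3p^{-1/2}. \tag{12}$$

Indeed, $x_i\le x:=\xi\sqrt{2k/p}$. If the right side of (12) is at most $1$, then $kx\le1/2$, and the total cost is at most $2m(kx)^3$. Otherwise (12) is trivial.

#### B.2. Reduction to testing

**Lemma 4.** Let $|\tilde E|\le\tilde p/4$. Take two Gaussian motifs on $k$ slots whose precision graphs have different numbers of edges, both at most $e$, and whose plantings lie in $\mathcal M$. Suppose

$$mk\le p/2,\qquad m\ge3000e^2k,\qquad m>8s .$$

If (2) is achievable, the plantings of $m$ copies satisfy $\mathrm{TV}\ge0.7$.

*Proof.* Write $D=|\tilde E|+\sum_{l=1}^mZ_l$, where $Z_l$ counts the edges of copy $l$ outside $\tilde E$ minus those inside. Each edge contributes $1-2|\tilde E|/\tilde p\ge1/2$ in expectation. So the two means of $D$ differ by at least $m/2$.

Two independent placements overlap with probability at most $k^2/p$. Conditioned on not overlapping, they have the law of two disjoint placements. Thus $|\operatorname{Cov}(Z_l,Z_{l'})|\le2e^2k^2/p$ for $l\ne l'$, and $\operatorname{Var}D\le2me^2k$.

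Chebyshev's inequality gives $P(|D-\mathbb ED|>m/8)\le0.05$. Under each planting, therefore, $|\hat D-\mathbb ED|<m/4$ with probability at least $0.85$. These two events are disjoint. ∎

#### B.3. Lower bound in Theorem 1

Suppose (2) is achievable with $n$ observations. Taking $c_0$ small makes $p$, $p/s$ and $1/\theta$ as large as needed.

*First term.* Compare an independent pair with a pair of correlation $\theta$, using $m=\lceil6000s\rceil$ copies. Both plantings lie in $\mathcal M$, and (11) holds with $v=\theta^2/2$. Lemmas 3 and 4 give $0.7\le4me^{n\theta^2}/p$. Hence

$$n\ge\tfrac12\theta^{-2}\log(p/s).$$

*Second term.* If $d_*>p^{1/20}$, then $\log(p/s)\ge(\log p)/20$. Since $d_*\theta\le1$, the first bound then suffices. So assume $d_*\le p^{1/20}$, and put

$$g=\lfloor d_*/4\rfloor\ge1,\qquad a=\sqrt{\theta/g}\ge\theta .$$

Define a block with two parents and $h$ children. The parents $(V_1,V_2)$ have precision matrix $\begin{pmatrix}1&-\theta\\-\theta&1\end{pmatrix}$. The children are

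$$W_l=a(V_1+V_2)+Z_l,\qquad l=1,\dots,h,$$

with independent standard normal $Z_l$. In the joint precision matrix, parent–child entries equal $-a$, entries between distinct children vanish, and

$$\omega_{V_1V_2}=-\theta+ha^2=(h/g-1)\theta .$$

The parents are thus nonadjacent exactly when $h=g$.

Standardize all variables. Their variances are at least $1$, so no precision entry decreases in modulus. The three kinds of correlation do not depend on $h$. They are $\theta$ between the parents, at most $2a$ between a parent and a child, and at most $4a^2$ between children.

Form two motifs from four independent blocks each, with numbers of children

$$(g,\,g,\,g,\,3g)\qquad\text{and}\qquad(0,\,2g,\,2g,\,2g).$$

Both lists have sum $6g$ and sum of squares $12g^2$. The motifs therefore have the same number $k=8+6g$ of slots and the same number of correlations of each kind, so they are matched. Their graphs have $12g+1$ and $12g+4$ edges. All edge weights are at least $\theta$, and all degrees are at most $3g+1\le d$.

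For any set $A$ of slots,

$$\|R_A-I\|_F^2\le|A|(\theta^2+16a^2+48ga^4)\le18a^2|A| .$$

In particular $\|R-I\|^2\le252\theta\le1/4$. So both plantings lie in $\mathcal M$, and (11) holds with $v=9a^2$.

Take $m=\lfloor p/(2k)\rfloor\ge p/(14d_*)$. Both $k$ and $e=12g+4$ are at most $4d_*\le4p^{1/20}$, so Lemma 4 applies. Together with (12), it gives

$$0.7\le Cp^{7/40-1/2}e^{27na^2}.$$

Hence $n\ge c\,a^{-2}\log p\ge c\,d_*\theta^{-1}\log p$. ∎

#### B.4. Proof of Theorem 2(b)

We use the butterfly factorization of a Hadamard matrix to produce many correlations from few edges.

Choose a power of two $b$ with $b\ge(25b)^{1-\epsilon/4}$, and set $d=2b$. Let $J$ be the largest integer with $(25b)^J\le\theta^{-2}$. For small $\theta$ we have $J\ge1$.

Let $H$ be a $b\times b$ orthogonal matrix with entries $\pm b^{-1/2}$. Let $H_j$ act as $H$ on the $j$th factor of $(\mathbb R^b)^{\otimes J}$ and as the identity on the others. With independent standard normal vectors $Y^{(0)},Z^{(1)},\dots,Z^{(J)}$, define

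$$Y^{(j)}=\tfrac15H_jY^{(j-1)}+\tfrac{\sqrt{24}}5Z^{(j)},\qquad j=1,\dots,J .$$

The joint covariance $R$ has unit diagonal and is orthogonally similar to $(5^{-|j-l|})_{j,l}\otimes I$. Hence $\|R-I\|\le1/2$.

The precision matrix is block tridiagonal. Its diagonal blocks are multiples of $I$, and its subdiagonal blocks are $-\frac5{24}H_j$. The graph therefore has $e=Jb^{J+1}$ edges, degree at most $2b$, and weights at least $\theta$.

For $l<j$, the covariance between layers $j$ and $l$ is $5^{l-j}H_j\cdots H_{l+1}$. Its nonzero entries have modulus $(25b)^{-(j-l)/2}\ge\theta$. Between layers $0$ and $J$ every entry is nonzero. So the number $e'$ of correlated pairs is at least $b^{2J}$.

The second motif consists of $e'$ independent pairs carrying these same correlations. It has $k=2e'$ slots and $e'$ edges, each of weight at least $\theta$. Pad the first motif to $k$ slots with independent variables. The two motifs are matched, and their plantings lie in $\mathcal M$. Since $J=O(\log(1/\theta))$, for small $\theta$,

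$$\frac{e'}e\ge\frac{b^{J+1}}{b^2J}\ge\frac{\theta^{-2+\epsilon/2}}{b^2J}\ge2\theta^{-2+\epsilon}.$$

Plant $m=\lfloor p/(2k)\rfloor$ copies. Condition (11) holds with $v=1/8$. For $n\le\log p$, (12) gives $\mathrm{TV}\le3k^{7/2}p^{-1/8}$, which tends to zero.

An estimator with the stated guarantee would satisfy $\hat D\le me'/2+p/40$ under the first planting and $\hat D\ge me'-p/40$ under the second, each with probability at least $0.9$. Since $me'\ge p/8$, these events are disjoint. This forces $\mathrm{TV}\ge0.8$, a contradiction. ∎

### Appendix C. Proof of Theorem 3

Let $m=\lfloor p/(w+4)\rfloor$ and $q=|\tilde E|=m\binom w2\asymp p$.

*Upper bound.* Let $n\ge C\theta^{-1}\log p$. By Lemma 2, $\max|Q_{ij}|\le\theta/4$ with probability at least $0.99$. Condition on such a pilot estimate. Compute (4) on two further batches, and put

$$G=\sum_{ij\in\tilde E}\hat\omega^{(1)}_{ij}\hat\omega^{(2)}_{ij}.$$

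The vector $(\hat\omega_{ij})_{ij\in\tilde E}$ has mean $\mu=(\omega_{ij}-Q_{ij})_{ij\in\tilde E}$. Its covariance has norm at most $C/n$, because $\operatorname{Var}\operatorname{tr}(B\hat\Theta S\hat\Theta)\le2K^6\|B\|_F^2/n$ for symmetric $B$. Therefore

$$\mathbb EG=|\mu|^2,\qquad\operatorname{Var}G\le C(q/n^2+|\mu|^2/n).$$

Under $H_0$ we have $|\mu|^2\le q\theta^2/16$, and under $H_1$ we have $|\mu|^2\ge9q\theta^2/16$. Reject when $G>q\theta^2/4$. By Chebyshev's inequality, both conditional error probabilities are at most $0.05$ once $n\ge C\theta^{-2}q^{-1/2}$.

*Lower bound, first term.* Let $a=\sqrt{2\theta}\,\mathbf 1\in\mathbb R^w$, so that $|a|\le1/4$. We use two types of unit. The $m$ cliques have reference covariance $I+aa^T$. The remaining variables, at least $4m$ of them, are standard normal singletons.

For $h\in\{0,1,2\}$, define a motif $\mathcal B_h$ on one clique $Y$ and two independent singletons $W_1,W_2$ by

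$$Y=a\sum_{l\le h}W_l+Z,\qquad Z\sim\mathcal N\big(0,\ I+(1-h)aa^T\big),$$

with $Z$ independent of $(W_1,W_2)$. In each case $Y$ has covariance $I+aa^T$, and the joint covariance is within $1/2$ of $I$ in operator norm. The precision graphs are as follows.

- For $h=0$, the graph is the clique, with weights $2\theta/(1+|a|^2)$.
- For $h=1$, it is a star centered at $W_1$, with weights $\sqrt{2\theta}$. No clique edge is present.
- For $h=2$, it is complete on $w+2$ vertices. The weights are $2\theta$, $\sqrt{2\theta}$ and $|a|^2$, each divided by $1-|a|^2$.

All three graphs are decomposable and satisfy Assumptions 1–3.

Let $\mathcal B_*$ be the equal mixture of the $n$-sample laws $\mathcal B_0$ and $\mathcal B_2$. It is matched with $\mathcal B_1$. Indeed, the singletons are independent in both. The two clique–singleton densities sum to $1+L_0$ in both, where $L_0$ is the density of $(Y,W_1)$ under $\mathcal B_1$.

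After whitening, each $\mathcal B_h$ has $\|R-I\|_F^2\le4|a|^2=8w\theta$. By (11) and convexity of the norm, we may take $\xi=e^{2wn\theta}$ for all these motifs.

Put $\nu=\lceil p^{1/3}\rceil$. Start by planting $m$ copies of $\mathcal B_1$, so that $H_0$ holds. We change this law in two stages.

1. Replace $\nu$ copies by $\mathcal B_0$, which amounts to removing them. The pool always contains at least one clique and $2m$ singletons, and every set of at least two slots includes a singleton. By Lemma 3, each replacement costs at most $C\xi^3p^{-1/2}$.
2. Replace the other copies by $\mathcal B_*$. The pool now contains at least $\nu$ cliques and $2m$ singletons, and the motifs are matched. Each replacement costs at most $C\xi^3\nu^{-1/2}p^{-1}$.

In the final law all prior edges are true, and at most $(2w+1)m\le5q/(w-1)$ other edges are present. So $H_1$ holds. The total cost is

$$C\xi^3\big(\nu p^{-1/2}+\nu^{-1/2}\big)\le Ce^{6wn\theta}p^{-1/6}.$$

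This is at most $Cp^{-1/60}$ when $n\le\log p/(40w\theta)$. The two error probabilities of any test sum to at least $1-\mathrm{TV}$, which proves the stated bound.

*Lower bound, second term.* Under $H_0$ take $\Omega=I$. Under $H_1$ give each clique, independently, the covariance $I+B_\sigma$, where $B_\sigma=2\theta(\sigma\sigma^T-I)$ and $\sigma$ is uniform on $\{\pm1\}^w$. The off-diagonal precision entries within a clique have modulus

$$\frac{2\theta}{(1-2\theta)(1-2\theta+2w\theta)}\ge\theta .$$

So $E_0=\tilde E$ and $\Omega\in\mathcal M$.

For independent $\sigma,\sigma'$,

$$-\log\det(I-B_\sigma B_{\sigma'})=\operatorname{tr}(B_\sigma B_{\sigma'})+O(\theta^4),$$

and the trace has mean zero and modulus $O(\theta^2)$. By (10) and Hoeffding's lemma, the chi-square divergence of the mixture from the null satisfies

$$1+\chi^2=\big\{\mathbb E\det(I-B_\sigma B_{\sigma'})^{-n/2}\big\}^m\le\exp(Cpn^2\theta^4).$$

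A test with both errors at most $0.1$ requires $0.8\le\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Hence $n\ge c\,\theta^{-2}p^{-1/2}$. ∎

## References

[1] Cai T., Liu W., Luo X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 594–607.

[2] Carpentier A., Verzelen N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47, 93–126.

[3] Das N., Dickhaus T. (2026). Estimation of the complexity of a network under a Gaussian graphical model. arXiv:2602.21969.

[4] Gangrade A., Nazer B., Saligrama V. (2017). Lower bounds for two-sample structural change detection in Ising and Gaussian models. arXiv:1710.10366.

[5] Gangrade A., Nazer B., Saligrama V. (2020). Limits on testing structural changes in Ising models. arXiv:2011.03678.

[6] Hero A., Rajaratnam B. (2011). Large-scale correlation screening. *J. Amer. Statist. Assoc.* 106, 1540–1552.

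[7] Hoeffding W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

[8] Janková J., van de Geer S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Statist.* 9, 1205–1229.

[9] Lepski O., Nemirovski A., Spokoiny V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

[10] Ma J., Shojaie A., Michailidis G. (2016). Network-based pathway enrichment analysis with incomplete network information. *Bioinformatics* 32, 3165–3174.

[11] Neykov M., Lu J., Liu H. (2019). Combinatorial inference for graphical models. *Ann. Statist.* 47, 795–827.

[12] Ren Z., Sun T., Zhang C.-H., Zhou H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43, 991–1026.

[13] Shan X., Zhou D. (2026). PRCD-MAP: Learning how much to trust imperfect priors in causal discovery. arXiv:2605.01669.

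[14] Vershynin R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 210–268.

[15] Verzelen N., Villers F. (2009). Tests for Gaussian graphical models. *Comput. Statist. Data Anal.* 53, 1894–1905.

[16] Wainwright M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55, 5728–5741.

[17] Wang W., Wainwright M. J., Ramchandran K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *Proc. IEEE ISIT*.

[18] Zhou J., Hoen A. G., McRitchie S., Pathmasiri W., Viles W. D., Nguyen Q. P., Madan J. C., Dade E., Karagas M. R., Gui J. (2021). Information enhanced model selection for Gaussian graphical model with application to metabolomic data. bioRxiv, doi:10.1101/815423.
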